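\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}

\title{\textbf{A Sharp Converse and Near-Optimal Spreading for CDMA Downlink with Trivial Receivers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CDMA downlink is considered in which each user only takes the sign of its matched filter output. This sign must reproduce the transmitted bit under any noise smaller than $\kappa$ times the signal amplitude. The rates of this channel have been studied for random spreading; here the signatures are optimized. It is proved that no set of $K$ signatures admits more than $2^{K/\kappa}$ codewords, and the cases of equality are found. The capacity is thus exactly $1/\kappa$ bit per user when $\kappa$ is a positive integer and the load $\beta$ is at most $\kappa$. At every load, the best spectral efficiency follows Hartley's rule $\log_2(1+\beta/\max\{\kappa,1\})$ up to an additive constant. Explicit binary signatures, with codewords generated in polynomial time, come asymptotically within $1.5$ bit per chip of the converse if $\kappa\le1$ or $\kappa$ is an integer, and within $2.5$ bit per chip otherwise. The main tool is an entropy inequality, which also gives a sharp eigenvalue bound on the number of gapped metastable states of any symmetric Hopfield network.
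\end{abstract}

\section{Introduction}
The rates of a code-division multiple-access (CDMA) system depend both on its receivers and on its signatures. For optimal multiuser receivers there is a classical theory of random signatures~\cite{VS,Tanaka}, and the best signatures for Gaussian inputs are known~\cite{RM,VA}.

The opposite extreme is a receiver that only slices its matched filter output. Shental, Kanter and Weiss~\cite{SKW1,SKW2} observed that such receivers make no errors if the base station restricts itself to those binary words that all the slicers reproduce. They estimated the number of these codewords for random signatures by statistical mechanics. When the noise bound equals the signal amplitude ($\kappa=1$) they found about $0.2$ bit per user. They also found positive rates for $\kappa>1$, where a bit survives only if the interference supports it. At the loads examined, these rates vanish once $\kappa$ exceeds a threshold between $1.05$ and $1.27$. How to produce codewords without exhaustive search was left open.

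Later work has kept to random couplings. The noiseless calculation was extended to unequal powers in~\cite{dM}. The codewords are metastable states of the Hopfield model~\cite{Gardner}, with a gap if $\kappa>1$~\cite{TA}. For gapped states of spin glasses there are now results on the existence threshold~\cite{DGZ,MSS}, the mean number~\cite{MW} and the hardness of search~\cite{HS}. None of this says how much constructive interference can achieve when the signatures are designed for it. The only converse known to us that limits the rate for all signatures is Cover's count of linearly separable sign patterns~\cite{Cover65}. It ignores the noise, and it allows the full rate of $1$ bit at every load up to $2$.

In this paper we treat the optimized channel, with $K$ users, $N$ chips and load $\beta=K/N$. We prove that for every noise threshold $\kappa>0$ and every set of real signatures, the set $\cC$ of codewords satisfies
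\[
\log_2|\cC|\le \frac K\kappa
\qquad\text{and}\qquad
\log_2|\cC|\le N\Big[\log_2\Big(1+\frac\beta\kappa\Big)+1.483\Big].
\]
The first bound is attained when $\kappa$ is an integer and $\beta\le\kappa$, and gives the exact capacity there. For higher loads we construct binary signatures that asymptotically achieve Hartley's rule~\cite{Hartley}, $\log_2(1+\beta/\kappa)$ bit per chip, whenever $\kappa$ and $\beta/\kappa$ are integers. For all other parameters the construction is still within a constant number of bits per chip of the optimum. We do not determine the capacity exactly for $\beta>\max\{\kappa,1\}$ or for non-integer $\kappa>1$.

Both bounds rest on the inequality $H(X)\le\kappa^{-1}\sum_kH(X_k)$, valid at equal powers for every random codeword $X$. Its closest relatives are the inequalities of Anari, Oveis Gharan and Vinzant~\cite{AOV} and of Eldan and Shamir~\cite{ES}. Those go in the opposite direction: upper bounds on the covariances of all tilts of a law give a lower bound on its entropy. Our proof perturbs an extremal law, a method used for broadcast channels by Gohari and Anantharam~\cite{GA}. The bound $2^{K/\kappa}$ may also be viewed as a robust form of Odlyzko's observation~\cite{Odlyzko} that a $d$-dimensional subspace contains at most $2^d$ sign vectors.

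Section~\ref{sec_model} defines the channel, and section~\ref{sec_capacity} proves the two converses and the achievable rates. Section~\ref{sec_results} compares them with random spreading and draws further consequences. Open questions are collected in section~\ref{sec_conclusion}.

Throughout, $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats. The Euclidean norm is $\|\cdot\|$, the identity matrix is $\Id$, and $\preceq$ is the positive semidefinite order. The standard Gaussian tail is $Q(\cdot)$. Finally, $\Lambda$ is the function on $[0,\infty)$ that equals $\log_2(1+t)$ at the integers and is linear between them. In particular, $\Lambda(t)=t$ for $t\le1$.

\section{Channel Model}\label{sec_model}
A synchronous downlink sends a symbol $x_k=\pm1$ to user $k=1,\ldots,K$ on a signature $s_k\in\mathbb R^N$ of unit norm. The signatures are \emph{binary} if all their entries are $\pm1/\sqrt N$. Their cross-correlations are $\rho_{ki}\triangleq s_k\cdot s_i$. The matched filter output of user $k$ is
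\begin{equation}\label{eq_channel}
y_k=\sum_{i}\rho_{ki}\sqrt{P_i}\,x_i+n_k,\qquad |n_k|<\kappa\sqrt P,
\end{equation}
where $\kappa>0$. In~\cite{SKW2} the signatures are binary and $P_k=P$. Our construction obeys both restrictions. Our converses allow real signatures and any powers $P_k>0$ with $\sum_kP_k\le KP$. As in~\cite{SKW2}, the constraint is on the users' powers and not on the energy of their superposition.

Define the weights and the normalized transmitted signal
\begin{equation}\label{eq_weights}
w_k\triangleq\frac{\sqrt{P_k}}{\kappa\sqrt P},\qquad
W\triangleq\sum_kw_k\le\frac K\kappa,\qquad
m(x)\triangleq\sum_kw_kx_ks_k .
\end{equation}
The bound on $W$ is the Cauchy--Schwarz inequality, and is tight only for equal powers. A word $x\in\{\pm1\}^K$ is a \emph{codeword} if $\mathrm{Sign}(y_k)=x_k$ for every user and every admissible noise, that is, if
\begin{equation}\label{eq_codeword}
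x_k\,s_k\cdot m(x)\ge1,\qquad k=1,\ldots,K.
\end{equation}
For equal powers this reads $\sum_{i\ne k}\rho_{ki}x_kx_i\ge\kappa-1$.\footnote{In~\cite{SKW2} this inequality is written as strict. Theorem~\ref{th_main} holds under either convention; see the end of section~\ref{sec_design}.}

Let $\cC$ be the set of codewords. Following~\cite{SKW2}, the rate per user is $K^{-1}\log_2|\cC|$.\footnote{The quantity $\log_2|\cC|$ is the sum capacity of the deterministic broadcast channel with input $x\in\cC$ and outputs $x_k$~\cite{EK}. Delivering independent messages at this sum rate takes, in general, coding over many channel uses.} The capacity with optimized spreading is
\begin{equation}\label{eq_capacity}
C^{\ast}(\beta,\kappa)\triangleq\sup\ \limsup\ \frac{\log_2|\cC|}{K},
\end{equation}
where the supremum runs over all sequences of equal-power systems with binary signatures, $K\to\infty$ and $K/N\to\beta$. The spectral efficiency is $\beta C^{\ast}$ bit per chip. In the converses we may assume that $\cC$ is not empty.

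\section{Asymptotic Capacity}\label{sec_capacity}

\subsection{The Limit of Constructive Interference}\label{sec_entropy}
Any two codewords $x,x'$ satisfy
\begin{equation}\label{eq_expand}
\|m(x)-m(x')\|^2\ \ge\ \sum_kw_k(x_k-x'_k)^2 .
\end{equation}
Indeed, the left side is $\sum_kw_k(x_k-x'_k)\,s_k\cdot(m(x)-m(x'))$. A term with $x_k\ne x'_k$ equals $2w_k\big(x_ks_k\cdot m(x)+x'_ks_k\cdot m(x')\big)$, which is at least $4w_k$ by~(\ref{eq_codeword}).

Let $X$ have a law $p$ on a set of words that pairwise satisfy~(\ref{eq_expand}), and suppose that $p$ is not a point mass. Put $M\triangleq m(X)$ and
\[
v_k\triangleq\mathrm{Var}\,X_k,\qquad c_k\triangleq\E[X_k(M-\E M)],\qquad
\Gamma\triangleq\E\|M-\E M\|^2=\sum_kw_k\,s_k\cdot c_k .
\]
Averaging~(\ref{eq_expand}) over two independent copies of $X$ gives $\Gamma\ge\sum_kw_kv_k>0$. Since $\|s_k\|=1$, and $c_k=0$ whenever $v_k=0$, the Cauchy--Schwarz inequality gives
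\[
\Gamma^2\le\Big(\sum_kw_kv_k\Big)\sum_{k:\,v_k>0}w_k\frac{\|c_k\|^2}{v_k}.
\]
Therefore
\begin{equation}\label{eq_key}
\sum_{k:\,v_k>0}w_k\frac{\|c_k\|^2}{v_k}\ \ge\ \Gamma\ >\ 0 .
\end{equation}

For $\theta\ge1$ consider the functional
\[
F_\theta(p)\triangleq H(X)-\theta\sum_kw_kH(X_k).
\]
For each chip $\mu=1,\ldots,N$, perturb $p$ to
\[
p^\mu_t(x)\triangleq p(x)\big[1+t\,(m^\mu(x)-\E M^\mu)\big].
\]
For small $|t|$ this is a probability law with the same support as $p$. The second derivative of its entropy at $t=0$ is $-\mathrm{Var}\,M^\mu$. Under $p_t^\mu$ the mean of $X_k$ is $\E X_k+tc_k^\mu$. The entropy of a $\pm1$ variable with mean $a$ has second derivative $-1/(1-a^2)$ in $a$. Hence the second derivative of $H(X_k)$ at $t=0$ is $-(c_k^\mu)^2/v_k$ if $v_k>0$, and is zero otherwise. Summing over the chips,
\begin{equation}\label{eq_laplace}
\sum_{\mu}\frac{d^2}{dt^2}F_\theta(p^\mu_t)\Big|_{t=0}
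=-\Gamma+\theta\sum_{k:\,v_k>0}w_k\frac{\|c_k\|^2}{v_k}.
\end{equation}
For $\theta>1$ this is positive by~(\ref{eq_key}), so $p$ does not maximize $F_\theta$. But $F_\theta$ is continuous on a compact simplex, so it has a maximizer. The maximizer must be a point mass, where $F_\theta=0$. Letting $\theta\downarrow1$, we obtain the following.

\begin{lemma}\label{lem_entropy}
If the values of $X\in\{\pm1\}^K$ pairwise satisfy~(\ref{eq_expand}), in particular if they are codewords, then
\[
H(X)\le\sum_kw_kH(X_k).
\]
\end{lemma}

For $X$ uniform on $\cC$ the lemma gives
\begin{equation}\label{eq_chain}
\ln|\cC|\le\sum_kw_kH(X_k)\le W\ln2\le\frac K\kappa\ln2 .
\end{equation}

Suppose that equality holds throughout~(\ref{eq_chain}). Then $w_k=1/\kappa$, every bit is unbiased, and the uniform law maximizes $F_1$. Thus~(\ref{eq_laplace}) is nonpositive at $\theta=1$, which means $\sum_k\|c_k\|^2\le\sum_ks_k\cdot c_k$. On the other hand $s_k\cdot c_k=\E[X_ks_k\cdot M]\ge1$, so
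\[
\|c_k\|^2\ge(s_k\cdot c_k)^2\ge s_k\cdot c_k .
\]
All these inequalities are therefore equalities. Hence $c_k=s_k$, and $s_k\cdot m(x)=x_k$ for every codeword. For the matrix $R=(\rho_{ki})$ this gives $\rho_{ki}=s_i\cdot c_k=\E[X_kX_i]$ and $Rx=\kappa x$ on $\cC$. It follows that $R^2=\kappa R$. The range of $R$ thus has dimension $d=K/\kappa$, and it contains all $2^d$ codewords.

Choose $d$ coordinates that parametrize this range. On $\cC$ they take all $2^d$ sign patterns. Every other coordinate is a linear form in them whose square is constantly $1$, so it is plus or minus one of them. Consequently $\rho_{ki}=\E[X_kX_i]\in\{0,\pm1\}$. By $Rx=\kappa x$, each row of $R$ has exactly $\kappa$ nonzero entries. Conversely, if mutually orthogonal signatures are each shared, up to sign, by $\kappa$ users of equal power, then each class can carry one arbitrary bit. We have proved the first converse.

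\begin{theorem}\label{th_one}
For every $\kappa>0$, all unit signatures and all powers with $\sum_kP_k\le KP$,
\[
|\cC|\le2^{K/\kappa}.
\]
Equality holds if and only if $\kappa$ is an integer, all $P_k=P$, and the users form classes of size $\kappa$ whose signatures are equal up to sign within a class and orthogonal between classes.
\end{theorem}

\subsection{The Limit of Overloading}\label{sec_load}
Theorem~\ref{th_one} does not involve $N$. To bring in the bandwidth, we reveal the transmitted signal through two auxiliary Gaussian observations and apply Lemma~\ref{lem_entropy} to the uncertainty that remains. The first observation may leave many bits undecided where the users' decision boundaries are crowded. However, crowding also lowers the bound on the information in this observation. The saving pays for a second observation that is sharper in the crowded directions.

Let
\[
\psi(t)\triangleq\frac{0.12}{\cosh(3t/4)},\qquad
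\Psi(t)\triangleq\int_0^t\psi(t')\,dt',\qquad\text{so that }|\Psi|\le0.08\,\pi .
\]
For $u\in\mathbb R^N$ define
\[
A(u)\triangleq\sum_kw_k\psi(s_k\cdot u)\,s_ks_k^{T},\qquad
T(u)\triangleq u+\sum_kw_k\Psi(s_k\cdot u)\,s_k .
\]
The matrix $A(u)\succeq0$ measures the crowding near $u$. The map $T$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism of $\mathbb R^N$, and its Jacobian matrix is $\Id+A(u)$.

Let $X$ be uniform on $\cC$, let $M=m(X)$, and let $Z,Z'$ be standard Gaussian vectors, with $X,Z,Z'$ independent. The two observations are
\[
U\triangleq M+Z,\qquad U'\triangleq M+\frac1{\sqrt5}\big(\Id+A(U)\big)^{-1}Z' .
\]
Write $D\triangleq\E\ln\det(\Id+A(U))$ and $h_0\triangleq\frac N2\ln(2\pi e)$. We bound the three terms of
\begin{equation}\label{eq_split}
\ln|\cC|=I(X;U)+I(X;U'\,|\,U)+H(X\,|\,U,U').
\end{equation}

\paragraph{The first observation.}
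Put $V\triangleq T(U)$, so that $h(V)=h(U)+D$. We estimate $h(V)$ by a known transport argument (see, e.g.,~\cite{BWO}), which we recall. The density of $V$ is continuous and lies between two positive multiples of Gaussian densities. Define $G_\mu$ by applying to $V_\mu$ its conditional distribution function given $V_1,\ldots,V_{\mu-1}$, and then the standard Gaussian quantile function. The vector $G$ is standard Gaussian. Given $V_1,\ldots,V_{\mu-1}$ we have $V_\mu=\phi_\mu(G_\mu)$, with $\phi_\mu$ increasing and continuously differentiable. By the chain rule, Jensen's inequality and Gaussian integration by parts,
\[
h(V)-h_0=\sum_\mu\E\ln\phi_\mu'(G_\mu)
\le N\ln\frac{\sum_\mu\E\,\phi'_\mu(G_\mu)}N
=N\ln\frac{\E[V\cdot G]}N .
\]
Now $V=Z+\sum_kw_k\big(X_k+\Psi(s_k\cdot U)\big)s_k$ and $\E|s_k\cdot G|=\sqrt{2/\pi}$. Hence
\[
\E[V\cdot G]\le N+(1+0.08\pi)\sqrt{2/\pi}\;W\le N+W,
\]
the coefficient of $W$ being $0.998\ldots$. Since $I(X;U)=h(U)-h_0$,
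\begin{equation}\label{eq_first}
I(X;U)\le N\ln(1+W/N)-D .
\end{equation}

\paragraph{The second observation.}
We have $h(U'\,|\,U,X)=h_0-\frac N2\ln5-D$. Also $\E\|U'-U\|^2\le6N/5$, so $h(U'\,|\,U)\le h(U'-U)\le h_0+\frac N2\ln\frac65$. Subtracting,
\begin{equation}\label{eq_second}
I(X;U'\,|\,U)\le\frac N2\ln6+D .
\end{equation}

\paragraph{The remaining uncertainty.}
Lemma~\ref{lem_entropy} applies to each posterior law of $X$, so
\begin{equation}\label{eq_posterior}
H(X\,|\,U,U')\le\sum_kw_kH(X_k\,|\,U,U').
\end{equation}
Introduce
\begin{gather*}
d_k\triangleq X_ks_k\cdot M\ge1,\qquad
\lambda_k\triangleq s_k^T(\Id+A(U))^{-2}s_k\in(0,1],\\
\gamma_k\triangleq5/\lambda_k\ge5,\qquad
\tau_k\triangleq\gamma_kX_k\,s_k\cdot U' .
\end{gather*}
An observer of $(U,U')$ can assign to the value $\xi=\pm1$ of $X_k$ the probability $1/(1+e^{-2\gamma_k\xi s_k\cdot U'})$. Entropy is at most cross-entropy, so
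\[
H(X_k\,|\,U,U')\le\E\ln(1+e^{-2\tau_k}).
\]
Given $(X,U)$, the variable $\tau_k$ is Gaussian with mean $\gamma_kd_k$ and variance $\gamma_k$. Because $-y^2/(2\gamma)\le y+\gamma/2$, its density at $t$ is at most $(10\pi)^{-1/2}e^{t-\gamma_k(d_k-1/2)}$. Moreover,
\[
\int_{-\infty}^\infty e^t\ln(1+e^{-2t})\,dt=\int_0^\infty\ln(1+y^{-2})\,dy=\pi .
\]
It follows that
\begin{equation}\label{eq_bit}
H(X_k\,|\,U,U')\le\sqrt{\pi/10}\ \E\big[e^{-\gamma_k(d_k-1)}\,e^{-\gamma_k/2}\big].
\end{equation}
The first factor in the expectation is at most $e^{-3(d_k-1)/4}\le\psi(s_k\cdot M)/\psi(1)$. For the second we use, in turn, $1/\lambda-1\ge\ln(1/\lambda)$, Jensen's inequality in an eigenbasis of $A(U)$, and $(1+a)^5\ge1+5a$:
\[
e^{5/2}e^{-\gamma_k/2}\le\lambda_k^{5/2}\le s_k^T(\Id+A(U))^{-5}s_k\le s_k^T(\Id+5A(U))^{-1}s_k .
\]
Substituting in~(\ref{eq_bit}) and~(\ref{eq_posterior}), we get
\begin{equation}\label{eq_trace}
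H(X\,|\,U,U')\le\frac{\sqrt{\pi/10}\;e^{-5/2}}{\psi(1)}\ \E\tr\big[A(M)\,(\Id+5A(U))^{-1}\big].
\end{equation}

It remains to replace $A(U)$ by $A(M)$. Write
\[
B\triangleq\Id+5A(M)=\Id+\sum_kg_ks_ks_k^T,\qquad
\tilde B\triangleq\Id+5A(U)=\Id+\sum_k\tilde g_ks_ks_k^T,
\]
where $g_k=5w_k\psi(s_k\cdot M)$ and $\tilde g_k=5w_k\psi(s_k\cdot U)$. Fix $v\in\mathbb R^N$ and put $a=B^{-1}v$, $b=\tilde B^{-1}v$. By the Cauchy--Schwarz inequality,
\[
(v\cdot b)^2=\Big(a\cdot b+\sum_kg_k(s_k\cdot a)(s_k\cdot b)\Big)^2
\le\Big(\|a\|^2+\sum_k\frac{g_k^2}{\tilde g_k}(s_k\cdot a)^2\Big)\,b^T\tilde Bb .
\]
Since $b^T\tilde Bb=v\cdot b=v^T\tilde B^{-1}v$, the first factor on the right is an upper bound for $v^T\tilde B^{-1}v$. Furthermore,
\[
\E\Big[\frac{g_k}{\tilde g_k}\,\Big|\,X\Big]
=\frac{\E\big[\cosh\big(\frac34s_k\cdot(M+Z)\big)\,\big|\,X\big]}{\cosh\big(\frac34s_k\cdot M\big)}=e^{9/32}.
\]
Thus $\E[v^T\tilde B^{-1}v\,|\,X]\le e^{9/32}a^TBa$ for every $v$, that is, $\E[\tilde B^{-1}\,|\,X]\preceq e^{9/32}B^{-1}$. Since $A(M)\succeq0$ and $\tr[A(M)B^{-1}]\le N/5$, inequality~(\ref{eq_trace}) becomes
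\begin{equation}\label{eq_third}
H(X\,|\,U,U')\le\frac{\sqrt{\pi/10}\;e^{-5/2+9/32}\cosh(3/4)}{0.6}\,N<0.1316\,N .
\end{equation}

When (\ref{eq_first}), (\ref{eq_second}) and~(\ref{eq_third}) are inserted in~(\ref{eq_split}), the term $D$ cancels. As $\frac12\ln6+0.1316<1.483\ln2$ and $W\le K/\kappa$, we have proved the second converse.

\begin{theorem}\label{th_two}
For every $\kappa>0$, all unit signatures in $\mathbb R^N$ and all powers with $\sum_kP_k\le KP$,
\[
\log_2|\cC|\le N\Big[\log_2\Big(1+\frac{K}{\kappa N}\Big)+1.483\Big].
\]
\end{theorem}

\subsection{Signature Design}\label{sec_design}
The aim is to send one of $r+1$ amplitude levels in each dimension, and to have $r$ sets of users compare it with $r$ different thresholds. A trivial receiver can only compare with zero. The thresholds will therefore be supplied by interference, on a vanishing fraction of the chips.

Fix $\beta$ and $\kappa$, let $q\triangleq\lceil\kappa\rceil$, and write $\beta/q=\ell+f$ with $\ell$ an integer and $0\le f<1$. By Dirichlet's theorem there are infinitely many multiples $n$ of $4(\ell+1)(\ell+2)$ for which $n-1$ is prime. For each of them Paley's construction~\cite{Paley} gives a Hadamard matrix $\Omega$ of order $n$, that is, a $\pm1$ matrix with $\Omega\Omega^T=n\Id$. We normalize its first column to be all ones.

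Take $N=n^2$ chips, indexed by pairs $(\mu,\nu)$. For $b,j,p\in\{1,\ldots,n\}$ define the binary signature
\[
s_{bjp}^{(\mu,\nu)}\triangleq\frac1n
\begin{cases}\Omega_{b\mu}\Omega_{j\nu},&\nu\ne1,\\ \Omega_{p\mu},&\nu=1.\end{cases}
\]
Orthogonality of the rows of $\Omega$ gives
\begin{equation}\label{eq_gram}
s_{bjp}\cdot s_{b'j'p'}=\delta_{bb'}\Big(\delta_{jj'}-\frac1n\Big)+\frac{\delta_{pp'}}n .
\end{equation}

A \emph{group of order} $r\in\{\ell,\ell+1\}$ is a set $\{p_0,\ldots,p_r\}$ of $r+1$ indices from $\{1,\ldots,n\}$. For each $b$ in the group, each $j\le n$ and each $t=1,\ldots,r$, assign the signature $s_{bjp_t}$ to $q$ users of power $P$. A group of order $0$ has no users. By~(\ref{eq_gram}), disjoint groups do not interfere.

The message of a group is an array of levels $a_{bj}\in\{0,\ldots,r\}$. For each $b$, every level must occur for exactly $n/(r+1)$ values of $j$. The $q$ users labelled $(b,j,t)$ are all sent the bit
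\[
x_{bjt}\triangleq\begin{cases}+1,&a_{bj}\ge t,\\-1,&a_{bj}<t.\end{cases}
\]
Every level occurs $n$ times in the whole group, so
\[
\sum_tx_{bjt}=2a_{bj}-r,\qquad\sum_{j,t}x_{bjt}=0,\qquad\sum_{b,j}x_{bjt}=n(r+1-2t).
\]
By~(\ref{eq_gram}), the noiseless output of a user labelled $(b,j,t)$ is $\sqrt P$ times
\begin{equation}\label{eq_output}
q\big[(2a_{bj}-r)+(r+1-2t)\big]=q\big[2(a_{bj}-t)+1\big].
\end{equation}
This has the sign of $x_{bjt}$ and magnitude at least $q\ge\kappa$. Every message therefore yields a codeword, and different messages yield different codewords.

Each index $b$ in a group of order $r$ accounts for $qrn$ users. Its admissible rows $(a_{bj})_j$ form the largest of at most $(n+1)^r$ type classes, so there are at least $(r+1)^n/(n+1)^r$ of them. Place $fn+O(1)$ indices in groups of order $\ell+1$ and $(1-f)n+O(1)$ indices in groups of order $\ell$, all groups being disjoint. Then
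\begin{equation}\label{eq_achieve}
K=\beta n^2+O(n),\qquad\log_2|\cC|\ge n^2\Lambda(\beta/q)-O(n\log n).
\end{equation}
A row of fixed composition is computed from its lexicographic rank in polynomial time~\cite{Cover73}. So each of these codewords is computed from its index in polynomial time.

To satisfy~(\ref{eq_codeword}) strictly, require the levels in each row to be equally frequent on each of the two halves $\{j:\Omega_{j2}=\pm1\}$. This does not affect~(\ref{eq_achieve}). Now $\sum_j\Omega_{j2}(2a_{bj}-r)=0$, so the transmitted signal vanishes on the $n$ chips $(\mu,2)$. Deleting these chips and renormalizing the signatures multiplies~(\ref{eq_output}) by $n/(n-1)$.

\subsection{Combining the Bounds}
By~(\ref{eq_achieve}), $\beta C^{\ast}\ge\Lambda(\beta/\lceil\kappa\rceil)$. We now express the converses through $\Lambda$.

Let $\kappa\ge1$ and $t=\beta/\kappa$. Theorem~\ref{th_one} gives $\beta C^{\ast}\le t$, and $t\le\Lambda(t)+1$ for $t\le3$. For $t\ge3$ the interpolation error $\log_2(1+t)-\Lambda(t)$ is at most $1/(128\ln2)<0.012$. There Theorem~\ref{th_two} gives $\beta C^{\ast}\le\Lambda(t)+1.5$.

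Let $\kappa<1$. Trivially $\beta C^{\ast}\le\beta$, which equals $\Lambda(\beta)$ for $\beta\le1$. Different codewords place $m(x)$ in different cells of the arrangement of hyperplanes $s_k^\perp$. By~\cite{Cover65} there are at most $2\sum_{i<N}\binom{K-1}{i}$ cells, which for $K\ge N$ is at most $(eK/N)^N$. So for $\beta>1$ we get $\beta C^{\ast}\le\log_2(e\beta)\le\Lambda(\beta)+1.5$.

Finally, we bound the cost of rounding $\kappa$. For an integer $i\ge0$ and $0\le\varphi<1$,
\[
2^{\Lambda(i+\varphi)}=(i+1)\Big(1+\frac1{i+1}\Big)^{\varphi}\ge i+1+\varphi\ln2\ge i+\varphi+\frac12 .
\]
Hence $\Lambda(t)\le\log_2(1+t)\le\Lambda(t/2)+1$. Since $\lceil\kappa\rceil<2\kappa$ for $\kappa\ge1$, rounding costs at most one bit per chip. This completes the proof of the main result.

\begin{theorem}\label{th_main}
Let $\beta,\kappa>0$ and $\kappa_+\triangleq\max\{\kappa,1\}$. Then
\begin{equation}\label{eq_main}
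\Lambda\Big(\frac{\beta}{\lceil\kappa\rceil}\Big)\ \le\ \beta\,C^{\ast}(\beta,\kappa)\ \le\
\min\Big\{\frac\beta{\kappa_+},\ \Lambda\Big(\frac{\beta}{\kappa_+}\Big)+1.5\Big\}.
\end{equation}
If $\kappa_+$ is an integer, the two sides differ by at most $1.5$ bit per chip, and
\[
C^{\ast}(\beta,\kappa)=\frac1{\kappa_+}\qquad\text{for all }\beta\le\kappa_+ .
\]
For any other $\kappa$ they differ by at most $2.5$ bit per chip. The lower bound is achieved by explicit binary signatures, with codewords generated in polynomial time. The upper bound also holds with real signatures and power control.
\end{theorem}

\section{Results and Discussion}\label{sec_results}
Table~\ref{tab} compares the optimized capacity with the rates reported in~\cite{SKW2} for random spreading.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
$\kappa$ & random spreading~\cite{SKW2} & optimized spreading\\\hline
$1$ & $\approx0.2$ & $1$\\
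$1.27$ & $\approx0$ & between $0.646$ and $0.788$\\
$2$ & $0$ & $1/2$\\
$3$ & $0$ & $1/3$
\end{tabular}
\caption{Capacity in bit/symbol/user at load $\beta=1$.}\label{tab}
\end{table}

The value $0.646$ comes from the four signatures proportional to $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Their cross-correlations are $-1/3$, so the six balanced words are codewords for $\kappa\le4/3$. Kronecker products with rows of a Hadamard matrix give non-interfering copies of this system. Hence $C^{\ast}\ge\frac14\log_26>0.646$ whenever $\beta,\kappa\le4/3$. The lower bound in~(\ref{eq_main}) is therefore not always tight for non-integer $\kappa$.

The noise level at which communication stops in~\cite{SKW2} is thus a feature of random spreading. With designed signatures the capacity is positive at every noise level. Theorem~\ref{th_one} also shows the price of constructive interference. At an integer $\kappa$, no pattern of cross-correlations and no power allocation does better than letting $\kappa$ users carry the same bit, however much bandwidth is available.

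Once $\beta>\kappa$, such repetition on orthogonal signatures stops at one bit per chip. The design of section~\ref{sec_design} continues to gain, and by~(\ref{eq_main})
\[
\beta C^{\ast}(\beta,\kappa)=\log_2(1+\beta/\kappa_+)+O(1),
\]
uniformly in $\beta$ and $\kappa$.

\subsection{Redundant Transmissions}
In~\cite{SKW2} the capacity is read as a fraction of users that receive arbitrary bits in each channel use, while the other users are sent whatever completes a codeword. With designed signatures this fraction can be found at every load. Call a set $S$ of users \emph{free} if every sign pattern on $S$ extends to a codeword.

Theorem~\ref{th_one} gives $|S|\le K/\kappa$. The signatures of a free set are also linearly independent. Indeed, suppose $\sum_{k\in S}\alpha_ks_k=0$ with $\alpha\ne0$, and choose a codeword with $\alpha_kx_k=|\alpha_k|$ on $S$. Taking the inner product with $m(x)$ contradicts~(\ref{eq_codeword}). So $|S|\le N$. For integer $\kappa$, both bounds are matched by using $\min\{\lfloor K/\kappa\rfloor,N\}$ rows of a Hadamard matrix, each for at least $\kappa$ users.

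\begin{corollary}
For a positive integer $\kappa$ and any load $\beta$, the largest asymptotic fraction of free users, over all signatures, is $\min\{1/\kappa,1/\beta\}$.
\end{corollary}

For $\beta\le\kappa$ this fraction equals $C^{\ast}$, and the redundant transmissions are simply copies. For $\beta>\kappa$ we have $\Lambda(\beta/\kappa)>1$, so no scheme of this kind reaches capacity.

\subsection{Gapped States of Hopfield Networks}
Let $J\ne0$ be a symmetric $K\times K$ matrix with zero diagonal and least eigenvalue $-\eta$. Then $\eta>0$, and $\Id+J/\eta$ is the Gram matrix of unit vectors $s_k$. Given a gap $g>0$ and a field $e\in\mathbb R^K$, put $w_k=\eta/(\eta+g)$. The condition $x_k(Jx+e)_k\ge g$ then reads
\[
x_k\Big(s_k\cdot m(x)+\frac{e_k}{\eta+g}\Big)\ge1 .
\]
The field cancels in the derivation of~(\ref{eq_expand}), so Lemma~\ref{lem_entropy} applies.

\begin{corollary}
For such $J$, $g$ and $e$, at most $2^{K\eta/(\eta+g)}$ states $x\in\{\pm1\}^K$ satisfy $x_k(Jx+e)_k\ge g$ for all $k$.
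\end{corollary}

For integer $g$ and $e=0$, equality holds when $J$ is the adjacency matrix of a disjoint union of complete graphs on $g+1$ vertices.

\subsection{AWGN and Outage Capacity}
Let the noise in~(\ref{eq_channel}) be Gaussian with variance $\sigma^2$. In the outage formulation, each user's bit error rate must be at most $P_b<1/2$ for every transmitted word. This requirement is exactly~(\ref{eq_codeword}) with
\[
\kappa=\sigma\,Q^{-1}(P_b)/\sqrt P .
\]
All three theorems therefore apply to the outage capacity. In particular, it never exceeds $\sqrt P/(\sigma Q^{-1}(P_b))$. At fixed $\beta$ and $P_b$, its ratio to this bound tends to $1$ as $P/\sigma^2\to0$.

The example in~\cite{SKW2}, with $E_b/N_0=10$~dB and $P_b=0.001$, has $\kappa<1$. The rate reported there is $0.75$ bit at load $0.1$. The signatures of section~\ref{sec_design} give $\frac12\log_23\approx0.79$ bit at load $2$, with the same receivers.

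\section{Conclusion}\label{sec_conclusion}
For the downlink with trivial receivers and optimized spreading, we found the exact capacity for integer $\kappa\ge\beta$, and the spectral efficiency to within a constant for all parameters. The converses hold at every finite size, and the achieving signatures are explicit.

Three questions remain. We conjecture, but have not proved, that the lower bound $\Lambda(\beta/\kappa)$ is exact at every load when $\kappa$ is an integer. The exact capacity at non-integer $\kappa>1$ is unknown even at small load. Finally, our encoder relies on designed signatures, so the encoding question of~\cite{SKW2} is not settled here for random ones.

\end{document}
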